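\documentclass[11pt,oneside]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\me{\mathrm e}
\def\mi{\mathrm i}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\expit{\mathrm{expit}}
\def\Real{\mathrm{Re}}
\def\T{ {\mathrm{\scriptscriptstyle T}} }
\def\bbR{\mathbb R}
\def\bbC{\mathbb C}
\def\bbP{\mathbb P}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{titlepage}

\begin{center}
{\Large On identification and doubly robust estimation for logistic partially linear models with unknown measurement error}

\vspace{.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Suppose that a binary response follows a logistic partially linear model, and that the exposures in its linear part are measured once, with an additive, independent error of unknown distribution. No replicates, instruments or validation data are available. We study recovery of the exposure coefficients when the measurements have tails of order $\exp(-|w|^{1+\epsilon})$ or lighter. If no linear combination of the exposures among controls has a normal distribution, or a periodic modification of one, then almost every value of the coefficient vector is identified, whatever the error distribution. It can then be estimated at rate $n^{-1/2}$ if the other covariates are absent or take finitely many values. For a scalar exposure with a nonzero effect, we prove an analogue of Reiers{\o}l's theorem: the identified set is uncountable exactly when the measurement follows a location-shift model whose residual has a normal component. These results hold because the complex zeros of the moment generating function of the exposure are displaced by the coefficient between controls and cases, while those of the error stay in place. The same zeros yield a doubly robust estimating function of the form found by Tan (2019) for error-free data. With general covariates, under rank and boundedness conditions, it has a locally unique root. This root is consistent if either of two nuisance functions is estimated consistently, and asymptotically normal if the product of their errors is $o_p(n^{-1/2})$.

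\paragraph{Key words and phrases.} Double robustness; Entire functions; Errors in variables; Identification; Logistic models; Odds ratio; Partially linear models.

\end{titlepage}

\section{Introduction} \label{sec:intro}

Logistic regression is routinely used to relate a binary response $Y$ to exposures $Z\in\bbR^k$, such as nutrient intakes or pollutant doses, that cannot be measured exactly. Let $X$ be a vector of accurately measured covariates, possibly empty. We work with the model
\begin{align}
& P(Y=1|Z,X) = \expit\{\beta^\T Z + g(X)\}, \label{eq:model}\\
& W = Z+U, \qquad U \mbox{ independent of } (Y,Z,X), \label{eq:error}
\end{align}
where $\expit(c)=\me^c/(1+\me^c)$. The data are $n$ independent copies of $(Y,W,X)$. The function $g$, the distribution of $(Z,X)$ and the distribution of $U$ are all unknown. The error may be skewed, and its coordinates may be dependent. We call observations with $Y=0$ controls and those with $Y=1$ cases.

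When $Z$ is observed, doubly robust estimators of $\beta$ were given by Chen (2007) and Tchetgen Tchetgen et al.~(2010), using models for $g$ and for the density of $Z$ given $(Y=0,X)$. Tan (2019) showed that a model for the mean $f(X)=E(Z|Y=0,X)$ can replace the density model, through the estimating function
\begin{align}
\phi(X)\left\{Y\me^{-\beta^\T Z-g(X)}-(1-Y)\right\}\{Z-f(X)\}, \label{eq:tan}
\end{align}
where $\phi$ is a weight. Liu et al.~(2021) and Ghosh \& Tan (2022) developed this for high-dimensional nuisance models.

When only $W$ is observed, the standard methods rely on additional information about the error (Carroll et al.~2006). Its distribution is taken as known by Stefanski \& Carroll (1987) and Tsiatis \& Ma (2004). Huang \& Wang (2001), whose estimating functions contain the same exponential residual as (\ref{eq:tan}), can dispense with this knowledge by using replicates or instruments. Zhao et al.~(2026) borrow replicates from an external study. For linear regression, it has long been known that such information is unnecessary. Reiers{\o}l (1950) proved that the slope is identified unless the true regressor is normal, Kapteyn \& Wansbeek (1983) considered several regressors, and Bickel \& Ritov (1987) gave efficient estimators under normal errors. Schennach \& Hu (2013) extended identification to nonlinear regression with an additive disturbance independent of the regressor, an assumption that excludes binary responses. For logistic regression, K\"uchenhoff (1995) proved identification when $Z$ and $U$ are both normal. We know of no corresponding result with both distributions left unspecified.

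In this paper, we give such results under the condition
\begin{align}
E\exp(\|W\|^{1+\epsilon})<\infty \quad\mbox{for some }\epsilon>0, \label{eq:tail}
\end{align}
which involves only observed variables and allows, for example, bounded exposures with normal errors. Theorem~\ref{thm:generic} shows that almost every $\beta$ is identified if the exposures among controls are nonnormal, in a sense defined below. Theorem~\ref{thm:scalar} determines, for scalar $Z$ and $\beta\ne0$, exactly when a continuum of coefficients is compatible with the observed distribution. Theorem~\ref{thm:rate} shows that, under the conditions of Theorem~\ref{thm:generic}, $\beta$ can be estimated as accurately as the conditional moment generating functions of $W$, and so at rate $n^{-1/2}$ when $X$ takes finitely many values. This contrasts with the logarithmic rates for estimating the noise level in deconvolution (Butucea \& Matias 2005). For general $X$, we show that (\ref{eq:tan}) stays doubly robust if $Z$ is replaced by $W$ in the first residual and by a suitable exponential polynomial in $W$ in the second. Theorem~\ref{thm:DR} gives an expansion of the resulting estimator under a rank condition.

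Our arguments use the complex zeros of moment generating functions. Hadamard's factorization was previously applied to deconvolution with unknown noise by Gassiat et al.~(2022), who require a multivariate signal and two independent blocks of noise. Here that structure is not needed, and the information comes from comparing cases with controls.

\section{Identification} \label{sec:ident}

For $t\in\bbC^k$, let
\begin{align*}
m_y(t|x)=E(\me^{t^\T W}|Y=y,X=x),\quad M(t|x)=E(\me^{t^\T Z}|Y=0,X=x),\quad N(t)=E(\me^{t^\T U}).
\end{align*}
Under (\ref{eq:tail}), these are entire functions for almost every $x$. Given $X$, model (\ref{eq:model}) says that the distribution of $Z$ among cases is obtained from that among controls by exponential tilting, that is, by reweighting in proportion to $\me^{\beta^\T z}$. Hence
\begin{align}
m_0(t|x)=M(t|x)N(t),\qquad m_1(t|x)=\frac{M(t+\beta|x)}{M(\beta|x)}\,N(t). \label{eq:factor}
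\end{align}
A zero of $N$ is thus a zero of both $m_0$ and $m_1$, whereas a zero $\zeta$ of $M$ is a zero of $m_0$ that reappears in $m_1$ at $\zeta-\beta$. The displacement reveals $\beta$, provided that $M$ has zeros and that they can be paired correctly.

We say that a distribution on $\bbR$ is of {\em normal type} if its tilt by some $\tau\ne0$ is a translate of itself. These are the point masses and the distributions that equal a normal density times a periodic measure, such as the normal and the discrete normal. A nondegenerate distribution bounded on one side is never of normal type, because tilting does not move the support. Our nonnormality condition is as follows.
\begin{itemize}
\item[(N)] For a set of $x$ of positive probability, there is no nonzero $\tau\in\bbR^k$ such that $\tau^\T Z$ given $(Y=0,X=x)$ is of normal type.
\end{itemize}
For example, (N) holds if $Z$ is bounded and $\var(Z|Y=0,X)$ is nonsingular. It also holds if $Z$ is scalar, nonnegative and not a function of $X$.

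Let $\mathcal B$ be the set of all coefficient vectors $b$ for which some model of the form (\ref{eq:model})--(\ref{eq:error}) generates the observed distribution of $(Y,W,X)$. The competing models are not required to satisfy (N). All proofs are given in the Appendix.

\begin{thm} \label{thm:generic}
Fix a distribution of $(Z,X)$ given $Y=0$ that satisfies (N), and fix any distribution of $U$. There is a set $\mathcal E\subset\bbR^k$ of Lebesgue measure zero, depending only on these two distributions, such that $\mathcal B=\{\beta\}$ whenever $\beta\notin\mathcal E$ and (\ref{eq:tail}) holds. If $k=1$ and $X$ is discrete, then $\mathcal E$ can be taken to be countable.
\end{thm}

For a scalar exposure, we can treat every nonzero $\beta$ and drop condition (N). The only source of a continuum of solutions is the location-shift model
\begin{align}
W=f(X)+\delta Y+e,\qquad e \mbox{ independent of }(Y,X), \label{eq:shift}
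\end{align}
for some function $f$ and constant $\delta$. We say that $e$ has a normal component if it is distributed as the sum of two independent variables, one of which is normal with positive variance.

\begin{thm} \label{thm:scalar}
Suppose that $k=1$, $\beta\ne0$, $Z$ is not a function of $X$, and (\ref{eq:tail}) holds.
\begin{itemize}
\item[(i)] If (\ref{eq:shift}) fails, then $\mathcal B$ has finitely many points in every bounded interval.
\item[(ii)] The set $\mathcal B$ is uncountable if and only if (\ref{eq:shift}) holds and $e$ has a normal component. In that case $\mathcal B$ contains a half-line.
\item[(iii)] If $Z$ is bounded on one side, and $Z-E(Z|Y=0,X)$ is not independent of $X$ among controls, then $\mathcal B=\{\beta\}$.
\end{itemize}
\end{thm}

Three remarks are in order. First, part (ii) has the form of Reiers{\o}l's theorem, with the homoscedastic discriminant model (\ref{eq:shift}) in the role of the normal regressor. Whether (\ref{eq:shift}) holds is a property of the observed distribution. By (\ref{eq:factor}), it forces $Z$ given $(Y=0,X)$ to be of normal type. Thus part (i) covers all nonnegative exposures.

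Second, the exceptional set in Theorem~\ref{thm:generic} cannot be removed. Take $X$ empty, let $F$ be the distribution of $Z$ among controls, and write $F_b$ for its tilt by $b$. If $U\sim F_{\beta/2}$, then $W$ has distribution $F*F_{\beta/2}$ among controls and $F_{\beta/2}*F_{\beta}$ among cases. The second is the tilt of the first by $\beta/2$. The data therefore also follow an error-free logistic model with coefficient $\beta/2$.

Third, condition (\ref{eq:tail}) cannot be weakened to the existence of all exponential moments. Let $Z$ be Poisson with mean $\lambda$ among controls, and let $\beta>0$. For $b>\beta$, put $\lambda_b=\lambda(\me^\beta-1)/(\me^b-1)<\lambda$. Replace $(\lambda,\beta)$ by $(\lambda_b,b)$, and add to $U$ an independent Poisson variable with mean $\lambda-\lambda_b$. This leaves the distribution of $W$ unchanged in both groups. Hence $\mathcal B\supset[\beta,\infty)$, although (\ref{eq:shift}) fails.

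\section{Rate of convergence} \label{sec:rate}

Identification by analytic continuation often gives very slow rates. This does not happen here, because $\beta$ is determined by contour integrals of the observed functions $m_0$ and $m_1$. For pairs $a=(a_0,a_1)$ and $a'=(a_0',a_1')$ of entire functions on $\bbC^k$, define
\begin{align*}
d(a,a')=\sum_{j=1}^\infty\min\Big\{2^{-j},\ \exp(-\me^j)\max_{y=0,1}\ \sup_{\|t\|_\infty\le j}|a_y(t)-a_y'(t)|\Big\}.
\end{align*}
This is a metric for locally uniform convergence. Let $\mathcal M_b$ be the set of pairs
\begin{align}
\big(\tilde M\tilde N,\ \tilde M(\cdot+b)\tilde N/\tilde M(b)\big), \label{eq:pairs}
\end{align}
where $\tilde M$ and $\tilde N$ are entire moment generating functions. Let $\hat m(\cdot|x)$ be any pair of entire functions that estimates $m(\cdot|x)=(m_0(\cdot|x),m_1(\cdot|x))$, and put
\begin{align*}
\eta_n=\frac1n\sum_{i=1}^n d\{\hat m(\cdot|X_i),m(\cdot|X_i)\},\qquad
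Q_n(b)=\frac1n\sum_{i=1}^n d\{\hat m(\cdot|X_i),\mathcal M_b\}.
\end{align*}
Given a bounded set $\Theta$ containing $\beta$, let $\tilde\beta\in\Theta$ be any estimator with $Q_n(\tilde\beta)\le\inf_\Theta Q_n+n^{-1/2}$.

\begin{thm} \label{thm:rate}
The set $\mathcal E$ in Theorem~\ref{thm:generic} can be chosen so that, under the conditions of that theorem, $\tilde\beta-\beta=O_p(\eta_n+n^{-1/2})$ for $\beta\notin\mathcal E$. In particular, suppose that $X$ is absent or takes finitely many values, and $\hat m_y(t|x)$ is the average of $\me^{t^\T W_i}$ over the observations with $(Y_i,X_i)=(y,x)$. Then $\tilde\beta-\beta=O_p(n^{-1/2})$.
\end{thm}

This estimator needs no knowledge of the location or multiplicity of any zero, but it involves an infinite-dimensional minimization. We next give an explicit estimator that also improves on the rate $\eta_n$ when $X$ is continuous.

\section{Doubly robust estimation} \label{sec:DR}

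The second residual in (\ref{eq:tan}) has mean zero among controls. We shall use a function that retains mean zero among controls after every translation of $Z$, so that the unknown error cannot disturb it.

Model (\ref{eq:model})--(\ref{eq:error}) is preserved if a fixed function of $X$ is subtracted from both $Z$ and $W$. We allow such centering, and assume (\ref{eq:tail}) for the centered $W$. Fix a bounded weight $\phi(X)\ge0$. For $j=1,\ldots,k$ and $t\in\bbC$, let $A_j(t)=E\{(1-Y)\phi(X)\me^{tW_j}\}$. Choose a circle $C_j\subset\bbC$ such that
\begin{align}
A_j(t)\ne0 \mbox{ on } C_j, \qquad E(\me^{tU_j})\ne0 \mbox{ on and inside } C_j. \label{eq:circle}
\end{align}
The second requirement holds automatically for normal errors. In general, it holds for a small circle around any zero $\zeta$ of $A_j$ such that $E(Y\me^{\zeta W_j})\ne0$, which is a condition on the observed distribution. Define $\omega=(\omega_1,\ldots,\omega_k)^\T$ by
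\begin{align}
\omega_j(w)=\frac1{2\pi\mi}\oint_{C_j}\frac{\me^{tw_j}}{A_j(t)}\,\dif t. \label{eq:omega}
\end{align}
If $C_j$ encloses only a simple zero $\zeta$ of $A_j$, then $\omega_j(w)=\me^{\zeta w_j}/A_j'(\zeta)$. Our estimating function is
\begin{align}
r(b,h,q)=\phi(X)\left\{Y\me^{-b^\T W-h(X)}-(1-Y)\right\}\{\omega(W)-q(X)\}, \label{eq:EE}
\end{align}
where $h$ is real valued and $q$ takes values in $\bbC^k$. The true values of these nuisance functions are
\begin{align*}
h^*(X)=g(X)+\log N(-\beta),\qquad
q^*(X)=\frac{E\{\me^{-\beta^\T W}\omega(W)|Y=1,X\}}{E(\me^{-\beta^\T W}|Y=1,X)}.
\end{align*}

\begin{pro} \label{pro:DR}
Suppose that (\ref{eq:tail}) and (\ref{eq:circle}) hold. Then $E\{Y\me^{-\beta^\T W-h^*(X)}-(1-Y)|X\}=0$ and, for bounded $h$ and $q$,
\begin{align}
E\{r(\beta,h,q)\}=E\left[(1-Y)\phi(X)\big\{\me^{h^*(X)-h(X)}-1\big\}\{q^*(X)-q(X)\}\right]. \label{eq:bias}
\end{align}
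In particular, $r(\beta,h,q)$ has mean zero if $h=h^*$ or $q=q^*$.
\end{pro}

To estimate $\beta$, let $\hat\omega$ be (\ref{eq:omega}) with each $A_j$ replaced by its sample version $\hat A_j$. Split the data into a fixed number of folds of comparable size. For the observations in each fold, use estimators $\hat h$ and $\hat q$ computed from the other folds, as in Chernozhukov et al.~(2018). Given a preliminary estimator of $\beta$, such as $\tilde\beta$, these can be obtained from the first identity in Proposition~\ref{pro:DR} and from a weighted regression among cases. Let $\hat S(b)$ be the sample average of (\ref{eq:EE}), evaluated at $(\hat\omega,\hat h,\hat q)$. We solve $\hat S(b)=0$ over $b\in\bbC^k$ and take the real part of the root.

Write $\|\cdot\|_2$ for the $L_2$ norm under the distribution of $X$. Let $\Delta_n$ be the maximum over folds of $\|\hat h-h^*\|_2\|\hat q-q^*\|_2$. For the limits $\bar h$ and $\bar q$ of the nuisance estimators, define $B_j(t)=E\{\phi(X)Y\me^{tW_j-\beta^\T W-\bar h(X)}\}$ and
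\begin{align*}
J&=E\left[\phi(X)Y\me^{-\beta^\T W-\bar h(X)}\{\omega(W)-\bar q(X)\}W^\T\right],\qquad
\bar\omega_j(w)=\frac1{2\pi\mi}\oint_{C_j}\frac{B_j(t)\me^{tw_j}}{A_j^2(t)}\,\dif t,\\
\psi&=\phi(X)\left[Y\me^{-\beta^\T W-\bar h(X)}\{\omega(W)-\bar q(X)\}-(1-Y)\{\bar\omega(W)-\bar q(X)\}\right].
\end{align*}

\begin{thm} \label{thm:DR}
Suppose that (\ref{eq:tail}) and (\ref{eq:circle}) hold, and that $h^*$, $q^*$, $\hat h$ and $\hat q$ are bounded by a fixed constant. Suppose that $\|\hat h-\bar h\|_2+\|\hat q-\bar q\|_2=o_p(1)$ in each fold, where $\bar h=h^*$ or $\bar q=q^*$, and that $J$ is nonsingular. Then there is a fixed ball around $\beta$ in $\bbC^k$ in which $\hat S$ has exactly one root $\hat b$ with probability tending to one, and
\begin{align}
\hat b-\beta=\frac{J^{-1}}n\sum_{i=1}^n(\psi_i-E\psi)+O_p(\Delta_n)+o_p(n^{-1/2}). \label{eq:expansion}
\end{align}
Hence $\hat\beta=\Real\,\hat b$ is consistent. If also $\Delta_n=o_p(n^{-1/2})$, then $n^{1/2}(\hat\beta-\beta)$ is asymptotically normal with mean zero and variance $\var\{\Real(J^{-1}\psi)\}$.
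\end{thm}

We add several comments. First, Theorem~\ref{thm:DR} is local. Under the conditions of Theorem~\ref{thm:rate} with $\eta_n=o_p(1)$, the relevant root is the one nearest to $\tilde\beta$. The quantities $J$ and $\psi$ have direct sample analogues, which do not require estimating the distribution of $U$.

Second, the nuisance functions are as simple as those in Tan (2019). The function $h^*$ differs from $g$ only by a constant. For a simple zero $\zeta$, the function $q_j^*(X)$ is a constant multiple of $E(\me^{\zeta W_j}|Y=0,X)$, so that only conditional means among controls need to be modeled. If $Z$ is independent of $X$ among controls after centering, then $q^*=0$. With scalar $Z$, no covariates, a simple zero and $\hat q=0$, the root is
\begin{align*}
\hat b=\hat\zeta_0-\hat\zeta_1,
\end{align*}
where $\hat\zeta_y$ is the corresponding zero of $\sum_{i:Y_i=y}\me^{tW_i}$.

Third, complex zeros can be avoided when $\sigma^2(X)=\var(Z|Y=0,X)$ is not constant, in the spirit of Lewbel's (2012) use of heteroscedasticity in linear models. For scalar $Z$ and a two-dimensional weight $\phi$, consider
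\begin{align}
\phi(X)\left[Y\me^{-bW-h(X)}\{W-f(X)-c\}-(1-Y)\{W-f(X)\}\right]. \label{eq:EE-real}
\end{align}
This is (\ref{eq:tan}) with one additional scalar parameter $c$, whose true value is $N'(-\beta)/N(-\beta)-E(U)$. At the true $(b,c)$, its mean is the right side of (\ref{eq:bias}) with $q^*-q$ replaced by $E(W|Y=0,X)-f(X)$. It is therefore doubly robust with respect to models for $g$ and $E(W|Y=0,X)$. At the true nuisance functions, its expected Jacobian in $(b,c)$ is nonsingular for $\phi=(1,\sigma^2(X))^\T$ exactly when $\sigma^2(X)$ is not constant, provided that the expectations exist.

\section{Efficiency considerations} \label{sec:eff}

The precision of $\hat\beta$ depends on $J$. With a scalar exposure and exact centering, $J$ has a closed form, which shows when the rank condition can be met.

\begin{pro} \label{pro:rank}
Suppose that $k=1$, (\ref{eq:tail}) holds, $W$ is centered so that $E(W|Y=0,X)$ is constant, and $(\bar h,\bar q)=(h^*,q^*)$. If $C_1$ satisfies (\ref{eq:circle}) and encloses a single zero $\zeta$ of $A_1$, of multiplicity $\nu$, then
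\begin{align*}
J=\frac{\nu\,N(\zeta-\beta)}{N(\zeta)N(-\beta)}.
\end{align*}
If $N$ has no zeros, as for normal errors of any variance, then for every $\beta$ there exist an indicator weight $\phi$ and a circle satisfying (\ref{eq:circle}) with $J\ne0$, unless $Z$ given $(Y=0,X)$ is normal with a constant (possibly zero) variance.
\end{pro}

To see the size of the variance, let $X$ be empty, let $Z$ be uniform on $[-1,1]$ among controls, and let $U$ be normal with mean zero and variance $\sigma^2$. Then $M(t)=\sinh(t)/t$ has a simple zero at $\mi\pi$, with $M'(\mi\pi)=\mi/\pi$. Put $p_y=P(Y=y)$. At $\beta=0$, we have $J=1$ and
\begin{align*}
\Real\,\psi=\{Y/p_1-(1-Y)/p_0\}\,\pi\me^{\pi^2\sigma^2/2}\sin(\pi W).
\end{align*}
Since $E\cos(2\pi W)=0$, the asymptotic variance is $\pi^2\me^{\pi^2\sigma^2}/(2p_0p_1)$. Logistic regression on the unobserved $Z$ has asymptotic variance $3/(p_0p_1)$. For $\sigma^2=1/9$, which corresponds to a reliability of $3/4$, the ratio is about $4.9$. The cost can be far greater in other settings. If the exposure is nearly normal, then its zeros are far from the origin, where $|N|$ may be extremely small. In line with this, our results hold at each fixed distribution and are not claimed to be uniform near (\ref{eq:shift}) or near the set $\mathcal E$.

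\section{Conclusion}

Under a light-tail condition, a single measurement with an independent error of unknown distribution identifies almost every coefficient vector in a logistic partially linear model, provided that the exposures among controls are not of normal type. Estimation at rate $n^{-1/2}$ is then possible with finitely many strata, and with general covariates under the rank and product-rate conditions of Theorem~\ref{thm:DR}. The results also apply under case-control sampling, which changes $g$ by a constant. They depend essentially on the independence of $U$ from $(Y,Z,X)$. We have not determined the semiparametric efficiency bound or the best way to combine several zeros. Nor have we treated measurements with exponential or heavier tails, for which the Poisson example indicates further cases of nonidentification.

\section{Appendix}

{\noindent\textbf{Preliminaries.}}
Model (\ref{eq:model}) gives
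\begin{align}
E\{Y\me^{-\beta^\T Z-g(X)}|Z,X\}=E(1-Y|Z,X), \label{eq:tilt}
\end{align}
and hence (\ref{eq:factor}) for real $t$, at first with possibly infinite values. We have $\|t\|\|w\|\le\|w\|^{1+\epsilon}+\|t\|^{1+1/\epsilon}$. So (\ref{eq:tail}) implies, for almost every $x$, that $m_y(\cdot|x)$ is entire and of finite order, meaning that it is bounded by $C\exp(\|t\|^{C})$ for some $C$. For real $t$, both factors of $m_0(t|x)$ are positive and hence finite. They are therefore entire, and (\ref{eq:factor}) holds on $\bbC^k$. Jensen's inequality gives $N(t)\ge\exp\{t^\T E(U)\}$ for real $t$. Together with $|M(t|x)|\le M(\Real\,t|x)$, this shows that $M(\cdot|x)$ has finite order. The same conclusions hold in every competing model, whose components we mark with tildes. Note also that the distribution of $X$ and its distribution among controls have the same null sets.

To verify the description of normal type, suppose that the tilt by $\tau\ne0$ of a nondegenerate distribution $F$ is its translate by $\delta$. Then $\delta/\tau>0$, because the tilted mean is strictly increasing in $\tau$. For a suitable $\mu$, the measure $\exp\{\tau(z-\mu)^2/(2\delta)\}F(\dif z)$ is invariant under translation by $\delta$. The converse follows from the same calculation.

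The first lemma adapts the theorem of Marcinkiewicz (1939) from the case of no zeros to that of periodic zeros.

\begin{lem} \label{lem:periodic}
Let $M$ be an entire moment generating function on $\bbC$ of finite order, and let $\tau\ne0$ be real. If $M(\cdot+\tau)$ and $M$ have the same zeros, counted with multiplicity, then $M(t+\tau)=M(\tau)\me^{\delta t}M(t)$ for some real $\delta$, so that the distribution is of normal type. If $M$ has no zeros, then the distribution is normal or degenerate.
\end{lem}

{\noindent\textbf{Proof.}}
By Hadamard's factorization, $M(t+\tau)/M(t)=\me^{P(t)}$ for a polynomial $P$. We may take $P$ real, since the ratio is positive on $\bbR$. Suppose that $P$ has degree at least 2. Choose a real polynomial $Q$ with $Q(t+\tau)-Q(t)=P(t)$. It has degree $l\ge3$ and leading coefficient $\alpha\ne0$. The function $\Pi=M\me^{-Q}$ is entire, has period $\tau$, and is positive on $\bbR$.

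There is a real $\sigma$ such that $c=\alpha\{\Real(\sigma+\mi)^l-\sigma^l\}>0$. Indeed, this expression behaves like $-\alpha\binom l2\sigma^{l-2}$ as $|\sigma|\to\infty$, which settles the cases where $l$ is odd or $\alpha<0$. In the remaining case $l\ge4$, and $\sigma=\cot(2\pi/l)$ gives $(\sigma+\mi)^l=(1+\sigma^2)^{l/2}>\sigma^l$.

For real $s$ and $a\in[\sigma|s|,\sigma|s|+|\tau|]$, the inequality $|M(a+\mi s)|\le M(a)$ yields
\begin{align*}
|\Pi(a+\mi s)|\le\Pi(a)\exp\{Q(a)-\Real\,Q(a+\mi s)\}\le C\exp\{-c|s|^l+O(|s|^{l-1})\}.
\end{align*}
By periodicity, $\Pi(a+\mi s)\to0$ as $|s|\to\infty$, uniformly over all real $a$. Liouville's theorem gives $\Pi=0$, a contradiction. Hence $P$ has degree at most 1. If $M$ has no zeros, then this holds for every $\tau$, and so $(\log M)''$ is constant.
\hfill$\Box$\vspace{.1in}

We use the following standard facts about entire functions on $\bbC^k$ (Chirka 1989, Chapter 1). The zero set of a nonzero entire function is a countable union of irreducible hypersurfaces, which are single points when $k=1$. The order of vanishing along such a hypersurface is additive under products. Two entire functions with the same orders along all hypersurfaces have an entire quotient without zeros. An entire function that does not vanish identically on an irreducible hypersurface is nonzero on a dense subset of it.

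In the next two lemmas, we fix $x$ and omit it from the notation. We assume that no $\tau^\T Z$ with $\tau\ne0$ is of normal type given $(Y=0,X=x)$. Let $\mathcal V$ be the set of irreducible components of $\{m_0=0\}$. For $V\in\mathcal V$, let $\Gamma_V$ be the additive group generated by $\{u\in\bbR^k:V+u\in\mathcal V\}$, and put
\begin{align*}
\mathcal E_x=\bigcup_{V\in\mathcal V}\Gamma_V.
\end{align*}
The stabilizer $S_V=\{u\in\bbR^k:V+u=V\}$ is a closed subgroup of $\bbR^k$. It is proper, because otherwise $m_0$ would vanish on a translate of $\bbR^k$ and hence identically. So $S_V$ is Lebesgue null, and it is countable if $k=1$. Since $\Gamma_V$ is a countable union of cosets of $S_V$, the same holds for $\mathcal E_x$. The set $\mathcal E_x$ depends only on $m_0=MN$.

\begin{lem} \label{lem:unique}
Let $\beta\notin\mathcal E_x$. If $m_0=\tilde M\tilde N$ and $m_1=c\tilde M(\cdot+b)\tilde N$ for entire functions $\tilde M$ and $\tilde N$, a constant $c$ and $b\in\bbR^k$, then $b=\beta$.
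\end{lem}

{\noindent\textbf{Proof.}}
Let $D(V)$, $G(V)$, $\tilde D(V)$ and $\tilde G(V)$ be the orders of $M$, $N$, $\tilde M$ and $\tilde N$ along an irreducible hypersurface $V$. They all vanish for $V\notin\mathcal V$, and
\begin{align}
\tilde D(V)+\tilde G(V)&=D(V)+G(V), \label{eq:ord0}\\
\tilde D(V+b)+\tilde G(V)&=D(V+\beta)+G(V). \label{eq:ord1}
\end{align}
Put $\tau=b-\beta$, and fix $V$ with $D(V)>0$. Since $\beta\notin\Gamma_V$, we have $V-\beta\notin\mathcal V$. Equation (\ref{eq:ord1}) at $V-\beta$ gives $\tilde D(V+\tau)=D(V)>0$. Thus $\tau\in\Gamma_V$, and therefore $b\notin\Gamma_V$.

For $V'=V$ or $V'=V+\tau$, it follows that neither $V'+b$ nor $V'+\beta$ belongs to $\mathcal V$. So (\ref{eq:ord1}) gives $\tilde G(V')=G(V')$, and (\ref{eq:ord0}) gives $\tilde D(V')=D(V')$. In particular, $D(V+\tau)=D(V)$. Also $V-b\notin\mathcal V$, and (\ref{eq:ord1}) at $V-b$ gives $D(V-\tau)=\tilde D(V)=D(V)$.

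Hence $D$ is invariant under translation by $\tau$, and $M(\cdot+\tau)/M$ is entire without zeros. The zeros of $s\mapsto M(s\tau)$, the moment generating function of $\tau^\T Z$, then have period 1. By Lemma~\ref{lem:periodic}, $\tau^\T Z$ is of normal type, and so $\tau=0$.
\hfill$\Box$

\begin{lem} \label{lem:stable}
Let $\beta\notin\mathcal E_x$. For every $R>0$,
\begin{align*}
c_R(x,\beta):=\inf_{0<\|u\|\le R}\ d(m,\mathcal M_{\beta+u})/\|u\|>0.
\end{align*}
\end{lem}

{\noindent\textbf{Proof.}}
Suppose not. Then there are $u_l$ with $0<\|u_l\|\le R$, and pairs $a^l\in\mathcal M_{\beta+u_l}$ with factors $(\tilde M_l,\tilde N_l)$, such that $d(a^l,m)=o(\|u_l\|)$. We pass to subsequences freely, and assume that $u_l\to u$ and $u_l/\|u_l\|\to v$.

Moving a location constant from one factor to the other does not change (\ref{eq:pairs}). So we may assume that the distribution corresponding to $\tilde N_l$ has mean zero. For real $t$, Jensen's inequality gives $\tilde N_l(t)\ge1$ and $\tilde M_l(t)\ge\exp\{t^\T\nabla a_0^l(0)\}$. Since $a_0^l=\tilde M_l\tilde N_l$ converges locally uniformly, both factors are locally uniformly bounded on $\bbR^k$, and hence on $\bbC^k$. By Montel's theorem, they converge to entire functions $\tilde M$ and $\tilde N$, with $\tilde M>0$ on $\bbR^k$. These limits satisfy the hypothesis of Lemma~\ref{lem:unique} with $b=\beta+u$. Hence $u=0$.

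By (\ref{eq:factor}), the function
\begin{align*}
H(t)=\frac{m_1(t)m_1(t-\beta)}{m_0(t)}=\frac{M(t+\beta)N(t-\beta)}{M^2(\beta)}
\end{align*}
is entire. It does not vanish identically on any component $V$ of $\{M=0\}$, because $V\pm\beta\notin\mathcal V$. By Lemma~\ref{lem:periodic}, $M(s_0v)=0$ for some $s_0\in\bbC$. As $m_0(0)=1$, we can choose $\zeta$ near $s_0v$ such that $M(\zeta)=0$, $H(\zeta)\ne0$ and $m_0(\zeta-s_0v)\ne0$. Then $m_0$ is not identically zero on the complex line $t(s)=\zeta+sv$. Choose $\varrho>0$ so that, for $|s|\le\varrho$, the function $H\{t(s)\}$ has no zero and $m_0\{t(s)\}$ vanishes only at $s=0$. Define
\begin{align*}
F(a,b)=\oint_{|s|=\varrho}\frac{a_1\{t(s)\}\,a_1\{t(s)-b\}}{a_0\{t(s)\}}\,\dif s .
\end{align*}
For $a\in\mathcal M_b$, the integrand is entire, by the calculation used for $H$. So $F(m,\beta)=0$, and $F(a^l,\beta+u_l)=0$ for large $l$. Since $m_0$ is bounded away from zero on the contour,
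\begin{align*}
|F(m,\beta+u_l)|=|F(m,\beta+u_l)-F(a^l,\beta+u_l)|\le C\,d(a^l,m)=o(\|u_l\|).
\end{align*}
The derivative of $F(m,\cdot)$ at $\beta$ in the direction $v$ must therefore be zero. But this derivative equals
\begin{align*}
-\oint_{|s|=\varrho}H\{t(s)\}\,\frac{(\dif/\dif s)\,m_1\{t(s)-\beta\}}{m_1\{t(s)-\beta\}}\,\dif s=-2\pi\mi\,\nu H(\zeta)\ne0,
\end{align*}
where $\nu\ge1$ is the order of $M\{t(s)\}$ at $s=0$. Here we used $m_1(t-\beta)=M(t)N(t-\beta)/M(\beta)$, in which $N(t-\beta)$ has no zero on the disc. This is a contradiction.
\hfill$\Box$\vspace{.1in}

{\noindent\textbf{Proof of Theorem~\ref{thm:generic}.}}
Let $\mathcal A$ be the set of $x$ described in (N). Define $c_R(x,\beta)$ for almost every $x$ and all $\beta$, with $m$ given by (\ref{eq:factor}). It is an infimum, over $(u,\tilde M,\tilde N)$, of functions that are continuous in $(M(\cdot|x),\beta)$ under locally uniform convergence. It is therefore jointly measurable in $(x,\beta)$. For $x\in\mathcal A$, Lemma~\ref{lem:stable} shows that it vanishes only for $\beta$ in the null set $\mathcal E_x$. By Fubini's theorem, there is a null set $\mathcal E$ such that, for $\beta\notin\mathcal E$,
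\begin{align}
P\{c_R(X,\beta)>0\}>0\quad\mbox{for every integer }R\ge1. \label{eq:positive}
\end{align}
If $X$ is discrete, then we may take $\mathcal E=\mathcal E_x$ for one $x\in\mathcal A$ of positive probability. This set is countable when $k=1$.

If $b\in\mathcal B$ and $b\ne\beta$, then $m(\cdot|X)\in\mathcal M_b$ almost surely. So $c_R(X,\beta)=0$ almost surely for $R\ge\|b-\beta\|$, contrary to (\ref{eq:positive}).
\hfill$\Box$\vspace{.1in}

{\noindent\textbf{Proof of Theorem~\ref{thm:scalar}.}}
For real $t$, write $K(t|x)=\log M(t|x)$, and let $L(t)=K'(t|X)-K'(t|X')$, where $X'$ is an independent copy of $X$. Let $b\in\mathcal B$. Applying (\ref{eq:factor}) in the competing model shows that
\begin{align*}
\frac{m_1'(t|X)}{m_1(t|X)}-\frac{m_0'(t+b|X)}{m_0(t+b|X)}
\end{align*}
is almost surely a nonrandom function of $t$. Applying (\ref{eq:factor}) in the true model then shows the same for $K'(t+\beta|X)-K'(t+b|X)$. Hence $b-\beta$ is almost surely a period of $L$. The real numbers that are almost surely periods of $L$ form a closed subgroup $\mathcal P$ of $\bbR$. If $\mathcal P=\bbR$, then $L$ is almost surely constant in $t$. This means that
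\begin{align}
M(t|x)=\me^{tf(x)}M(t) \label{eq:location}
\end{align}
for almost every $x$, where $f(x)=E(Z|Y=0,X=x)$ and $M$ is a fixed moment generating function.

(i) If $\mathcal P\ne\bbR$, then $\mathcal B\subset\beta+\mathcal P$ has finitely many points in every bounded interval. Otherwise (\ref{eq:location}) holds, and $m_y(t|x)=\me^{tf(x)}\bar m_y(t)$, where $\bar m_0=MN$ and $\bar m_1=M(\cdot+\beta)N/M(\beta)$. If $\bar m_0$ and $\bar m_1$ had the same zeros with multiplicity, then Lemma~\ref{lem:periodic} would give $\bar m_1(t)=\me^{\delta t}\bar m_0(t)$, and (\ref{eq:shift}) would hold. So their orders differ at some $\zeta\in\bbC$.

Let $b\in\mathcal B$, and take an $x$ at which (\ref{eq:factor}) holds in both models. If $\bar m_0$ has the larger order at $\zeta$, then $\tilde M(\zeta|x)=0$, and hence $\bar m_1(\zeta-b)=0$. If $\bar m_1$ has the larger order, then $\tilde M(\zeta+b|x)=0$, and hence $\bar m_0(\zeta+b)=0$. In either case, $\mathcal B$ lies in the zero set of a fixed nonzero entire function.

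(ii) By (i), we may assume (\ref{eq:shift}). Then $\delta=K'(\beta|X)-K'(0|X)$, which is nonzero because $\beta\ne0$ and $Z$ is not a function of $X$. Suppose that $e$ has a normal component of variance $v$. For any $v'\in(0,v]$, write $e$ in distribution as $e_1+e_2$, where the summands are independent of each other and of $(Y,X)$, and $e_1$ is normal with variance $v'$. Take $\tilde Z=f(X)+\delta Y+e_1$ and $\tilde U=e_2$. By Bayes' rule, these satisfy (\ref{eq:model})--(\ref{eq:error}) with coefficient $\delta/v'$. So $\mathcal B$ contains a half-line.

Suppose instead that $e$ has no normal component, and let $b\in\mathcal B$. For almost every $x$,
\begin{align*}
\tilde M(t+b|x)=\tilde M(b|x)\me^{\delta t}\tilde M(t|x),\qquad \tilde M(t|x)\tilde N(t)=\me^{tf(x)}E(\me^{te}).
\end{align*}
The distribution corresponding to $\tilde M(\cdot|x)$ is nondegenerate by the first identity, and is not normal by the second. By Lemma~\ref{lem:periodic}, $\tilde M(\cdot|x)$ has a zero $\zeta$. Both $\zeta$ and $\zeta+b$ are then zeros of $E(\me^{te})$. Thus $\mathcal B$ lies in the countable set of differences of such zeros.

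(iii) Suppose that $Z$ is bounded below; the other case is symmetric. As $t\to-\infty$, the tilted mean $K'(t|x)$ decreases to a finite limit, and so $L(t)$ converges. If $\mathcal P$ contained a nonzero point, then $L$ would be almost surely constant, and (\ref{eq:location}) would hold. This is excluded by assumption. Hence $\mathcal P=\{0\}$.
\hfill$\Box$\vspace{.1in}

{\noindent\textbf{Proof of Theorem~\ref{thm:rate}.}}
Take $\mathcal E$ as in the proof of Theorem~\ref{thm:generic}, and an integer $R$ larger than the diameter of $\Theta$. We have $Q_n(\beta)\le\eta_n$. By the triangle inequality,
\begin{align*}
\|\tilde\beta-\beta\|\ \frac1n\sum_{i=1}^nc_R(X_i,\beta)\le\frac1n\sum_{i=1}^nd\{m(\cdot|X_i),\mathcal M_{\tilde\beta}\}\le Q_n(\tilde\beta)+\eta_n\le2\eta_n+n^{-1/2}.
\end{align*}
By (\ref{eq:positive}), the average on the left is bounded away from zero with probability tending to one. This proves the first claim.

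For any random entire function $\xi$, Cauchy's formula gives
\begin{align}
E\sup_{\|t\|_\infty\le j}|\xi(t)|\le2^k\sup_{\|t\|_\infty\le2j}E|\xi(t)|. \label{eq:cauchy}
\end{align}
Let $X$ take finitely many values. Apply (\ref{eq:cauchy}) to $\xi=\hat m_y(\cdot|x)-m_y(\cdot|x)$, conditionally on the cell count $n_{yx}$, which is of order $n$ with probability tending to one. The right side is at most $2^kn_{yx}^{-1/2}[E\{\exp(4j\|W\|_1)|Y=y,X=x\}]^{1/2}$. By (\ref{eq:tail}), this is at most $Cn_{yx}^{-1/2}\exp(Cj^{1+1/\epsilon})$, which is summable against $\exp(-\me^j)$. Hence $\eta_n=O_p(n^{-1/2})$.
\hfill$\Box$\vspace{.1in}

{\noindent\textbf{Proof of Proposition~\ref{pro:DR}.}}
Let $U^\dag$ be independent of $(Y,Z,X)$, with the distribution of $U$ tilted by $-\beta$. By (\ref{eq:tilt}), for any function $v$ of at most exponential growth,
\begin{align}
E\{Y\me^{-\beta^\T W-h^*(X)}v(W)|X\}=E\{(1-Y)v(Z+U^\dag)|X\}. \label{eq:key}
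\end{align}
Taking $v=1$ gives the first claim. Taking $v=\omega$ gives $q^*(X)=E\{\omega(Z+U^\dag)|Y=0,X\}$.

Since $A_j(t)=E\{(1-Y)\phi(X)\me^{tZ_j}\}E(\me^{tU_j})$, condition (\ref{eq:circle}) and Cauchy's theorem give, for every $u\in\bbR^k$,
\begin{align*}
E\{(1-Y)\phi(X)\omega_j(Z+u)\}=\frac1{2\pi\mi}\oint_{C_j}\frac{\me^{tu_j}}{E(\me^{tU_j})}\,\dif t=0.
\end{align*}
Averaging over $u$ with respect to the distributions of $U$ and $U^\dag$, we obtain
\begin{align}
E\{(1-Y)\phi(X)\omega(W)\}=0,\qquad E\{(1-Y)\phi(X)q^*(X)\}=0. \label{eq:zero}
\end{align}
By (\ref{eq:key}) and the first of these identities,
\begin{align*}
E\{r(\beta,h,q)\}=E\big[(1-Y)\phi(X)\{\me^{h^*-h}(q^*-q)+q\}\big].
\end{align*}
Subtracting the second identity gives (\ref{eq:bias}).

The claims about (\ref{eq:EE-real}) also follow from (\ref{eq:key}), because the true $c$ is $E(U^\dag)-E(U)$. In particular, the expected Jacobian is $-E[(1-Y)\phi(X)\{\sigma^2(X)+\var(U^\dag),\,1\}]$.
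\hfill$\Box$\vspace{.1in}

{\noindent\textbf{Proof of Theorem~\ref{thm:DR}.}}
Let $\bbP_n$ denote the sample average, with the nuisance estimators appropriate to each fold. Let $e_j$ be the $j$th unit vector, and put
\begin{align*}
\hat B(s)=\bbP_n\{\phi Y\me^{s^\T W-\hat h}\},\qquad B(s)=E\{\phi Y\me^{s^\T W-\bar h}\},
\end{align*}
so that $B_j(t)=B(te_j-\beta)$. By (\ref{eq:tail}) and (\ref{eq:cauchy}), $\hat A_j-A_j=O_p(n^{-1/2})$ uniformly on compact sets. In particular, $\hat A_j$ has no zero on $C_j$ with probability tending to one. On this event, $\bbP_n\{(1-Y)\phi\,\hat\omega_j(W)\}=(2\pi\mi)^{-1}\oint_{C_j}\dif t=0$, and therefore
\begin{align}
\hat S_j(b)=\frac1{2\pi\mi}\oint_{C_j}\frac{\hat B(te_j-b)}{\hat A_j(t)}\,\dif t-\bbP_n\big[\phi\{Y\me^{-b^\T W-\hat h}-(1-Y)\}\hat q_j\big]. \label{eq:S}
\end{align}

Within each fold, condition on the other folds. Boundedness and $L_2$ convergence of $(\hat h,\hat q)$, together with (\ref{eq:tail}) and (\ref{eq:cauchy}), show that $\hat B\to B$ and that the last term of (\ref{eq:S}) converges to its population version, uniformly on compact sets in probability. Hence $\hat S\to S=E\{r(\cdot,\bar h,\bar q)\}$ in the same sense. By Cauchy's formula, the derivatives converge as well.

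We have $S(\beta)=0$ by Proposition~\ref{pro:DR}, and the Jacobian of $S$ at $\beta$ is $-J$. So, with probability tending to one, $b\mapsto b+J^{-1}\hat S(b)$ is a contraction of a small fixed ball around $\beta$ into itself. Its fixed point $\hat b$ is the unique root in that ball. This root is consistent, and
\begin{align}
\hat b-\beta=\{J+o_p(1)\}^{-1}\hat S(\beta). \label{eq:newton}
\end{align}

Let $\rho(h,q)=r(\beta,h,q)+(1-Y)\phi\,\omega(W)$. By (\ref{eq:zero}), its mean is also given by (\ref{eq:bias}). Substituting $1/\hat A_j=1/A_j-(\hat A_j-A_j)/(A_j\hat A_j)$ in (\ref{eq:S}) gives
\begin{align*}
\hat S_j(\beta)&=\bbP_n\rho_j(\hat h,\hat q)-\frac1{2\pi\mi}\oint_{C_j}\frac{\hat B(te_j-\beta)\{\hat A_j(t)-A_j(t)\}}{A_j(t)\hat A_j(t)}\,\dif t\\
&=\bbP_n\rho_j(\hat h,\hat q)-(\bbP_n-E)\{(1-Y)\phi\,\bar\omega_j(W)\}+o_p(n^{-1/2}).
\end{align*}
Given the other folds, the mean of $\rho(\hat h,\hat q)$ is $O(\Delta_n)$, by (\ref{eq:bias}) and the Cauchy--Schwarz inequality. Moreover,
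\begin{align*}
\|\rho(\hat h,\hat q)-\rho(\bar h,\bar q)\|\le C\me^{C\|W\|}(|\hat h-\bar h|+\|\hat q-\bar q\|).
\end{align*}
The conditional second moment of the right side is $o_p(1)$, by (\ref{eq:tail}) and because bounded functions that converge in $L_2$ also converge in $L_4$. Chebyshev's inequality then gives
\begin{align*}
\bbP_n\rho(\hat h,\hat q)=(\bbP_n-E)\rho(\bar h,\bar q)+O_p(\Delta_n)+o_p(n^{-1/2}).
\end{align*}
Since $\psi=\rho(\bar h,\bar q)-(1-Y)\phi\,\bar\omega(W)$, we obtain (\ref{eq:expansion}) from (\ref{eq:newton}). Finally, $\psi$ has finite variance, so the central limit theorem applies.
\hfill$\Box$\vspace{.1in}

{\noindent\textbf{Proof of Proposition~\ref{pro:rank}.}}
By (\ref{eq:key}),
\begin{align*}
J=E\big[(1-Y)\phi(X)(Z+U^\dag)\{\omega(Z+U^\dag)-q^*(X)\}\big].
\end{align*}
The term involving $q^*$ vanishes by (\ref{eq:zero}), because $E(Z+U^\dag|Y=0,X)$ is constant. Again by (\ref{eq:key}), $B_1(t)=a(t)A_1(t)$, where $a(t)=N(t-\beta)/\{N(t)N(-\beta)\}$ is holomorphic on and inside $C_1$. Hence
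\begin{align*}
J=\frac1{2\pi\mi}\oint_{C_1}\frac{B_1'(t)}{A_1(t)}\,\dif t=\frac1{2\pi\mi}\oint_{C_1}\Big\{a'(t)+a(t)\frac{A_1'(t)}{A_1(t)}\Big\}\dif t=\nu\,a(\zeta).
\end{align*}

Now suppose that $N$ has no zeros. If $A_1$ has a zero for some indicator $\phi$ with $P\{\phi(X)=1\}>0$, then a small circle around that zero satisfies (\ref{eq:circle}) and gives $J\ne0$. Otherwise, Lemma~\ref{lem:periodic} shows that $Z$ given $(Y=0,X\in\mathcal S)$ is normal or degenerate for every set $\mathcal S$ of positive probability. These distributions have a common mean. The one for the whole space is a mixture of those for $\mathcal S$ and its complement. A mixture of two normal distributions with a common mean has zero fourth cumulant only if their variances agree. So all these distributions coincide, and $Z$ given $(Y=0,X)$ is normal with a constant variance.
\hfill$\Box$

\vspace{.25in}
\centerline{\bf\Large References}

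\begin{description}\addtolength{\itemsep}{-.05in}

\item Bickel, P.J. and Ritov, Y. (1987) ``Efficient estimation in the errors in variables model,'' {\em Annals of Statistics}, 15, 513--540.

\item Butucea, C. and Matias, C. (2005) ``Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model,'' {\em Bernoulli}, 11, 309--340.

\item Carroll, R.J., Ruppert, D., Stefanski, L.A., and Crainiceanu, C.M. (2006) {\em Measurement Error in Nonlinear Models: A Modern Perspective} (2nd edition), Chapman \& Hall/CRC, Boca Raton.

\item Chen, H.Y. (2007) ``A semiparametric odds ratio model for measuring association,'' {\em Biometrics}, 63, 413--421.

\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W.K., and Robins, J.M. (2018) ``Double/debiased machine learning for treatment and structural parameters,'' {\em Econometrics Journal}, 21, C1--C68.

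\item Chirka, E.M. (1989) {\em Complex Analytic Sets}, Kluwer, Dordrecht.

\item Gassiat, E., Le Corff, S., and Leh\'ericy, L. (2022) ``Deconvolution with unknown noise distribution is possible for multivariate signals,'' {\em Annals of Statistics}, 50, 303--323.

\item Ghosh, S. and Tan, Z. (2022) ``Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data,'' {\em Bernoulli}, 28, 1675--1703.

\item Huang, Y. and Wang, C.Y. (2001) ``Consistent functional methods for logistic regression with errors in covariates,'' {\em Journal of the American Statistical Association}, 96, 1469--1482.

\item Kapteyn, A. and Wansbeek, T. (1983) ``Identification in the linear errors in variables model,'' {\em Econometrica}, 51, 1847--1849.

\item K\"uchenhoff, H. (1995) ``The identification of logistic regression models with errors in the variables,'' {\em Statistical Papers}, 36, 41--48.

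\item Lewbel, A. (2012) ``Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models,'' {\em Journal of Business \& Economic Statistics}, 30, 67--80.

\item Liu, M., Zhang, Y., and Zhou, D. (2021) ``Double/debiased machine learning for logistic partially linear model,'' {\em Econometrics Journal}, 24, 559--588.

\item Marcinkiewicz, J. (1939) ``Sur une propri\'et\'e de la loi de Gauss,'' {\em Mathematische Zeitschrift}, 44, 612--618.

\item Reiers{\o}l, O. (1950) ``Identifiability of a linear relation between variables which are subject to error,'' {\em Econometrica}, 18, 375--389.

\item Schennach, S.M. and Hu, Y. (2013) ``Nonparametric identification and semiparametric estimation of classical measurement error models without side information,'' {\em Journal of the American Statistical Association}, 108, 177--186.

\item Stefanski, L.A. and Carroll, R.J. (1987) ``Conditional scores and optimal scores for generalized linear measurement-error models,'' {\em Biometrika}, 74, 703--716.

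\item Tan, Z. (2019) ``On doubly robust estimation for logistic partially linear models,'' arXiv:1901.09138.

\item Tchetgen Tchetgen, E.J., Robins, J.M., and Rotnitzky, A. (2010) ``On doubly robust estimation in a semiparametric odds ratio model,'' {\em Biometrika}, 97, 171--180.

\item Tsiatis, A.A. and Ma, Y. (2004) ``Locally efficient semiparametric estimators for functional measurement error models,'' {\em Biometrika}, 91, 835--848.

\item Zhao, H., Liu, M., and Wang, T. (2026) ``Data fusion for errors-in-variables,'' arXiv:2610.07048.

\end{description}

\end{document}
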